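# The Data-Driven Newsvendor Problem: A Short Proof of the Weighted Mean Spread Bound

Claude

*Autonomous unpublished manuscript*

Suppose a newsvendor knows her demand distribution only through an independent sample, and orders a sample quantile. Levi, Perakis and Uichanco (2015) showed that, for a slightly biased quantile, the probability that the relative regret exceeds a small threshold decays exponentially, at a rate set by the *weighted mean spread* (WMS) of the demand. This paper proves their theorem from one comparison of binomial probabilities and one local expansion. The proof quotes no concentration inequality and does not use their assumption of a decreasing density. It also removes a factor of 2 and covers the unbiased solution. Their bound for log-concave demand follows after a single application of Jensen's inequality.

*Key words:* newsvendor problem; sample average approximation; weighted mean spread; relative entropy; log-concavity

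## 1. Introduction

A retailer who stocks a perishable product before seeing its demand pays for each unit she is short and for each unit left over. Her best order is a fixed quantile of the demand distribution. When she has only $N$ observations, the sample average approximation (SAA) method orders the same quantile of the sample. The resulting excess expected cost, as a fraction of the optimal cost, is called the *relative regret*.

Levi, Perakis and Uichanco (2015), henceforth LPU, identified the feature of the distribution that governs this regret. Their main theorem says that a slightly biased SAA solution has relative regret above $\epsilon$ with probability at most about $2e^{-N\epsilon w/4}$, where $w$ is the WMS. In this paper, we give a simpler proof of that theorem.

### 1.1. Contributions and Insights

**1.1.1. One Estimate for Both Tails.** A sample quantile is too low when one binomial count reaches a threshold, and too high when another count misses the *same* threshold. We compare both counts with a single binomial law centered at that threshold. Under this law the two events are complementary, so their probabilities add to one and neither has to be estimated (Lemma 1). This replaces the two Bernstein calculations and the two limiting arguments that make up most of LPU's proof.

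**1.1.2. A Stronger Statement under Fewer Assumptions.** We work with the true set of near-optimal orders. No surrogate cost has to dominate the true cost, so the density need not be decreasing. The same lines treat every bias from zero up to that of LPU (Theorem 2), and the exponent they give is exact.

**1.1.3. The Log-Concave Bound without Optimization.** LPU bound the WMS of a log-concave distribution by solving an optimization problem over densities, using four lemmas and two propositions. We obtain a bound at least as strong from Jensen's inequality (Proposition 1).

### 1.2. Literature Review

The idea of controlling the regret through the value of the true cdf at the SAA solution goes back to Levi, Roundy and Shmoys (2007). We share it with LPU, to whom the WMS and the biased solution are due.

Lin et al. (2022) and Lyu et al. (2024) study the expected additive regret of SAA, and Besbes and Mouchtaki (2023) compute its worst-case expected relative regret. The closest simplification is that of Chen and Ma (2024). They use the Dvoretzky–Kiefer–Wolfowitz inequality to obtain, among other results, a high-probability relative regret of order $1/N$ for unbiased SAA. That inequality does not exploit the smaller variance at extreme quantiles, and their bound does not recover the WMS exponent. They also report a sample size bound of order $\epsilon^{-1}$ for demand with increasing failure rate, due to Zhang et al. (2025); we rely on their description of that work. The only earlier proof of the WMS bound that we know is LPU's.

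Our tools are classical. Each tail in Lemma 1, taken separately, is the bound of Chernoff (1952) and Hoeffding (1963). Related one-sided bounds for quantiles and beta variables appear in Torossian et al. (2019) and Henzi and Dümbgen (2023). Chen (2014) develops the method of bounding a likelihood ratio while retaining the probability under the new measure. Our observation is that, for a sample quantile, the two retained probabilities sum to one. The concavity property used in Section 4 can be found in Bobkov (1996).

### 1.3. Outline

Section 2 describes the model and LPU's theorem. Section 3 contains the complete new proof. Section 4 treats log-concave demand, and Section 5 draws two further consequences, whose proofs follow the references.

## 2. The Data-Driven Newsvendor Problem

Let the demand $D$ have a finite mean, cdf $F$ and density $f$. With underage cost $b>0$ and overage cost $h>0$, an order $q$ has expected cost
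$$C(q)\triangleq E\left[b(D-q)^+ + h(q-D)^+\right].$$
Write $\beta\triangleq b/(b+h)$. Since $C'(q)=(b+h)(F(q)-\beta)$, the cost is minimized at $q^*\triangleq\inf\{q:F(q)\ge\beta\}$.

**DEFINITION 1 (Mean Spreads, LPU).** The *absolute mean spread* is $\Delta\triangleq E(D\mid D\ge q^*)-E(D\mid D\le q^*)$. The *weighted mean spread* is $w\triangleq\Delta f(q^*)$.

Conditioning on whether $D\ge q^*$ gives $C(q^*)=(b+h)\beta(1-\beta)\Delta$. Hence the relative regret is
$$R(q)\triangleq\frac{C(q)-C(q^*)}{C(q^*)}=\frac{1}{\beta(1-\beta)\Delta}\int_{q^*}^{q}\bigl(F(x)-\beta\bigr)\,dx. \tag{1}$$
An order $q$ is *$\epsilon$-optimal* if $R(q)\le\epsilon$.

Let $\hat F_N$ be the empirical cdf of $N$ independent copies of $D$. The SAA solution with bias $\alpha$ is
$$\tilde Q_N^\alpha\triangleq\inf\{q:\hat F_N(q)\ge t\},\qquad t\triangleq\beta+\frac{\alpha}{2(b+h)}. \tag{2}$$
The choice $\alpha=0$ gives the ordinary SAA solution $\hat Q_N$.

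### 2.1. The Bound of Levi, Perakis and Uichanco

**THEOREM 1 (Distribution-dependent bound; LPU, Theorem 3).** *Suppose $f$ is continuous, and decreasing on $[q^*,\infty)$. Let $\alpha=\sqrt{2\epsilon bhw}+O(\epsilon)$. Then $\tilde Q_N^\alpha$ is $\epsilon$-optimal with probability at least $1-2U(\epsilon)$, where*
$$U(\epsilon)\sim\exp\left(-\tfrac14N\epsilon w\right)\quad\text{as }\epsilon\to0.$$

For fixed $N$ both sides tend to one. The substance of the theorem is therefore that the exponent is $\frac14N\epsilon w(1+o(1))$ with an error term that *does not depend on $N$*. We prove it in this uniform sense, and for every $\alpha$ of the stated form.

LPU replace $C$ by a quadratic approximation. The decreasing density ensures that the approximation dominates $C$ to the right of $q^*$, and the bias pushes the order to that side. They then bound the probabilities of ordering too little and too much separately, each through a limit of events, a variance estimate and Bernstein's inequality.

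## 3. Relative Entropy-Based Analysis of SAA Accuracy

If $f(q^*)=0$, Theorem 1 holds trivially with $U=1$. In this section, we assume only that $f$ is positive and continuous at the point $q^*$.

**DEFINITION 2 (Binary Relative Entropy).** For $t\in(0,1)$ and $u\in[0,1]$, let
$$K_t(u)\triangleq\int_t^u\frac{s-t}{s(1-s)}\,ds. \tag{3}$$

This function increases strictly from $0$ to $\infty$ as $u$ moves from $t$ toward either $0$ or $1$. The next lemma contains all of the probability in the proof.

**LEMMA 1 (Complementary tails).** *Let $t\in(0,1)$ and $Q=\inf\{q:\hat F_N(q)\ge t\}$. For all $N\ge1$ and $c>0$,*
$$\Pr\bigl(K_t(F(Q))>c\bigr)\le e^{-Nc}.$$

*Proof.* Let $B_k(u)=\binom Nk u^k(1-u)^{N-k}$. If $(k-Nt)(u-t)\le0$, then
$$\log\frac{B_k(u)}{B_k(t)}=\int_t^u\frac{k-Ns}{s(1-s)}\,ds\le\int_t^u\frac{Nt-Ns}{s(1-s)}\,ds=-NK_t(u).$$
Since $F$ is continuous, we can choose $x,y$ with $F(x)<t<F(y)$ and $K_t(F(x))=K_t(F(y))=c$. The event in the lemma forces $Q\le x$ or $Q>y$. Now $Q\le q$ exactly when at least $Nt$ observations are at most $q$. Therefore
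$$\Pr(Q\le x)+\Pr(Q>y)=\sum_{k\ge Nt}B_k(F(x))+\sum_{k<Nt}B_k(F(y))\le e^{-Nc}\sum_{k=0}^NB_k(t)=e^{-Nc}.$$
Q.E.D.

It remains to evaluate $K_t$ at the two ends of the interval of $\epsilon$-optimal orders.

**THEOREM 2 (WMS bound with general bias).** *Fix $v\in[0,w]$ and let $\alpha=\sqrt{2\epsilon bhv}+o(\sqrt\epsilon)$. For all sufficiently small $\epsilon>0$ and all $N\ge1$,*
$$\Pr\bigl(R(\tilde Q_N^\alpha)>\epsilon\bigr)\le e^{-Nc(\epsilon)},\qquad\text{where }\ c(\epsilon)=\epsilon\left[\left(\sqrt w-\tfrac12\sqrt v\right)^2+o(1)\right]\ \text{ as }\epsilon\to0.$$
*Neither $c(\epsilon)$ nor the range of $\epsilon$ depends on $N$.*

*Proof.* By (1), the $\epsilon$-optimal orders form an interval $[q_-,q_+]$ around $q^*$, with $R(q_\pm)=\epsilon$ and $q_\pm\to q^*$ as $\epsilon\to0$. As $q\to q^*$, we have $F(q)-\beta\sim f(q^*)(q-q^*)$, so (1) gives
$$R(q)\sim\frac{f(q^*)(q-q^*)^2}{2\beta(1-\beta)\Delta}\sim\frac{(F(q)-\beta)^2}{2\beta(1-\beta)w}.$$
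Put $\delta=\sqrt{2\epsilon\beta(1-\beta)}$. This relation and (2) yield
$$F(q_\pm)=\beta\pm\delta\sqrt w+o(\delta),\qquad t=\beta+\tfrac12\delta\sqrt v+o(\delta).$$
Thus $F(q_-)<t<F(q_+)$ for small $\epsilon$. All three numbers tend to $\beta$, so (3) gives
$$K_t(F(q_\pm))\sim\frac{(F(q_\pm)-t)^2}{2\beta(1-\beta)}\sim\epsilon\left(\sqrt w\mp\tfrac12\sqrt v\right)^2.$$
Let $c(\epsilon)$ be the smaller of the two values $K_t(F(q_\pm))$. Since $F$ is strictly increasing near $q^*$, for small $\epsilon$ every $q\notin[q_-,q_+]$ has $K_t(F(q))>c(\epsilon)$. Apply Lemma 1. Q.E.D.

*Proof of Theorem 1.* Take $v=w$ and $U(\epsilon)=e^{-Nc(\epsilon)}$. Then $c(\epsilon)=\frac14\epsilon w(1+o(1))$, and $\tilde Q_N^\alpha$ is $\epsilon$-optimal with probability at least $1-U(\epsilon)$. Q.E.D.

The proof explains both constants in the exponent. Near the optimum, $K_\beta(F(q))\sim wR(q)$, so the WMS is the rate at which relative regret converts into relative entropy. LPU's bias moves the target level halfway to the edge of the acceptable interval. Halving a distance divides its square by four.

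No precision is lost in the error term. LPU's proof uses the expansion $F(q)-\beta=f(q^*)(q-q^*)+O((q-q^*)^2)$ as $q\downarrow q^*$. Suppose this holds and $\alpha$ is as in Theorem 1. Then each equivalence above has relative error $O(\sqrt\epsilon)$ at $q_+$, which is the endpoint that determines $c(\epsilon)$. Hence $c(\epsilon)=\frac14\epsilon w+O(\epsilon^{3/2})$, as in their proof.

## 4. Concavity-Driven Bound on WMS

The bias in Theorem 1 depends on the unknown $w$. LPU remove this dependence when $\log f$ is concave, by showing that
$$w\ge\mu\triangleq\min\{\beta,1-\beta\}=\frac{\min\{b,h\}}{b+h}.$$

A log-concave density is positive and continuous on the interval $J\triangleq\{q:0<F(q)<1\}$. The function $I(u)\triangleq f(F^{-1}(u))$ is concave on $(0,1)$. Indeed, its right derivative at $F(q)$ equals the right derivative of $\log f$ at $q$, which is nonincreasing.

For $a\in(0,1)$, define the tent function
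$$\tau_a(u)\triangleq\min\left\{\frac ua,\frac{1-u}{1-a}\right\}.$$
Then $2\tau_a$ is the triangular density on $[0,1]$ with mode $a$ and mean $(1+a)/3$. Since $I$ is positive and concave, it lies above each of its tents: $I(u)\ge I(a)\tau_a(u)$.

**PROPOSITION 1.** *Let $f$ be log-concave and let $m=(1+\beta)/3$. Then $\Delta f(q)\ge\frac12\tau_m(F(q))$ for all $q\in J$. In particular,*
$$w\ge\frac{3\mu}{2(1+\mu)}\ge\mu.$$

*Proof.* Write the conditional means as tail integrals, substitute $u=F(x)$, and apply Jensen's inequality to the convex function $1/I$:
$$\Delta=\int_{-\infty}^{q^*}\frac{F(x)}{\beta}\,dx+\int_{q^*}^{\infty}\frac{1-F(x)}{1-\beta}\,dx=\int_0^1\frac{\tau_\beta(u)}{I(u)}\,du\ge\frac1{2I(m)}.$$
Multiplying by $f(q)=I(F(q))\ge I(m)\tau_m(F(q))$ proves the first claim. For the second, take $q=q^*$ and note that $\tau_m(\beta)=3\mu/(1+\mu)$ and $\mu\le\frac12$. Q.E.D.

We now recover LPU's Theorem 4, again without the decreasing density or the factor of 2.

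**THEOREM 3 (Log-concave bound).** *Let $f$ be log-concave and let $\alpha=\sqrt{2\epsilon bh\mu}+O(\epsilon)$. Then*
$$\Pr\bigl(R(\tilde Q_N^\alpha)>\epsilon\bigr)\le\exp\left(-\tfrac14N\epsilon\mu\,(1+o(1))\right)\quad\text{as }\epsilon\to0,$$
*where the error term does not depend on $N$.*

*Proof.* By Proposition 1, we may take $v=\mu$ in Theorem 2, and $(\sqrt w-\frac12\sqrt\mu)^2\ge\mu/4$. Q.E.D.

## 5. Implications of the Analysis

The results of this section are not needed for Theorems 1–3.

### 5.1. The Exact Exponent and the Cost of Bias

**PROPOSITION 2.** *In the setting of Theorem 2, with $c(\epsilon)$ as defined in its proof, for each sufficiently small $\epsilon>0$,*
$$\lim_{N\to\infty}\frac1N\log\Pr\bigl(R(\tilde Q_N^\alpha)>\epsilon\bigr)=-c(\epsilon).$$

Thus the constant $\frac14$ cannot be improved for LPU's biased solution. For ordinary SAA, $v=0$ gives $c(\epsilon)\sim\epsilon w$. The bias, which LPU introduced only for the sake of their proof, costs a factor of four in the exponent.

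### 5.2. A Bound for Every Regret Threshold

For log-concave demand, regret and relative entropy can be compared on all of $J$, and the asymptotics disappear.

**PROPOSITION 3.** *If $f$ is log-concave, then for all $N\ge1$ and all $\epsilon>0$,*
$$\Pr\bigl(R(\hat Q_N)>\epsilon\bigr)\le\exp\left(-\tfrac12N\epsilon\mu\right).$$

Unlike a bound for small $\epsilon$, this one can be integrated over all thresholds. It gives $E[R(\hat Q_N)]\le2/(N\mu)$. If one observation arrives in each period, the expected cumulative regret of $\hat Q_1,\dots,\hat Q_N$ is therefore at most $2C(q^*)(1+\ln N)/\mu$.

## 6. Conclusions

The WMS bound rests on two facts. The relative entropy between the target level and the true level of a sample quantile has an exponential tail. Near the optimum, relative entropy is the WMS times the relative regret. The first fact holds for every continuous distribution, so extending Proposition 3 to another demand family requires only a deterministic comparison of $K_\beta(F(q))$ with $R(q)$.

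## Companion: Proofs for Section 5

### EC.1. Proof of Proposition 2

Let $k=\lceil Nt\rceil$. Almost surely no observation equals $q_-$, so
$$\Pr\bigl(R(\tilde Q_N^\alpha)>\epsilon\bigr)=\Pr(\tilde Q_N^\alpha\le q_-)+\Pr(\tilde Q_N^\alpha>q_+)\ge B_k(F(q_-))+B_{k-1}(F(q_+)).$$
If $j/N\to t$ and $u\in(0,1)$, Stirling's formula gives
$$\frac1N\log B_j(u)\to-t\log\frac tu-(1-t)\log\frac{1-t}{1-u}=-K_t(u).$$
Hence the lower limit in the proposition is at least $-\min\{K_t(F(q_-)),K_t(F(q_+))\}=-c(\epsilon)$. Theorem 2 gives the matching upper bound. Q.E.D.

### EC.2. Proof of Proposition 3

Since $\mu\le\frac12$, we have $\max\{m,1-m\}=(2-\mu)/3\le1-\mu$. Thus $\tau_m(u)\ge u(1-u)/(1-\mu)$. By Proposition 1 and the identity $\beta(1-\beta)=\mu(1-\mu)$,
$$\lambda(q)\triangleq\frac{\beta(1-\beta)\Delta f(q)}{F(q)(1-F(q))}\ge\frac\mu2\qquad\text{for all }q\in J.$$
Differentiating (1) and (3) gives $\frac{d}{dq}K_\beta(F(q))=\lambda(q)R'(q)$. Since $R'(q)$ has the sign of $q-q^*$, integrating from $q^*$ yields $K_\beta(F(q))\ge\frac\mu2R(q)$ on $J$. Finally, $\hat Q_N\in J$ almost surely, so Lemma 1 with $t=\beta$ and $c=\epsilon\mu/2$ proves the claim. Q.E.D.
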